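# Delaunay-based derivative-free optimization via cubic splines: a twice differentiable counterexample in dimension ten and above

Claude

*Autonomous unpublished manuscript*

**Abstract** The Delaunay-based algorithm of Beyhaghi, Cavaglieri and Bewley with target value $y_0$ is known to converge for twice differentiable functions, provided that its interpolants stay uniformly well behaved. This proviso is examined here for the cubic spline with which the algorithm is implemented, assuming that the search function is minimized exactly. For every $n\ge10$ and every value of the projection parameter, a thin $n$-simplex and a $C^2$ function are constructed on which the algorithm fails, although it starts from the vertices and is given the exact minimum value. Every iterate lies on one proper face, and the optimality gap stays bounded away from zero. More generally, for $n\ge6$, failure occurs for a function which is $C^\tau$ for all $\tau<\lfloor n/2\rfloor-2$. Conversely, $\max\{2,\lfloor n/2\rfloor\}$ continuous derivatives ensure convergence on every polytope, with no hypothesis on the interpolants. The smoothness needed for a guarantee on all polytopes is thus $n/2+O(1)$.

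**Keywords** Derivative-free optimization · Delaunay triangulation · Polyharmonic splines · Nonconvergence

## 1 Introduction

Consider the problem
$$\text{minimize } f(x)\ \text{ with } x\in L=\{x\in\mathbb R^n \mid Ax\le b\},\tag{1}$$
where $L$ is bounded and has nonempty interior, and denote its optimal value by $f^*$. This paper determines, to within a bounded number of derivatives, how smooth $f$ must be for the target-value algorithm of [5], with cubic spline interpolation, to solve (1) on every such domain.

Response Surface Methods select each evaluation point using an interpolant of the available data and a model of its uncertainty. Gutmann's method [9] converges for all continuous functions if its targets are set low enough infinitely often. Expected Improvement with a fixed kernel of finite smoothness converges for functions in the native space of that kernel [6,16]. The closest negative result is due to Yarotsky [19], who showed that Expected Improvement with a Gaussian kernel can fail for a $C^\infty$ function. In that example, the uncertainty tends to zero even where there are no data.

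The Delaunay-based algorithm of [5] cannot fail in that way, since its uncertainty is at least the squared distance to the data. Theorems 5 and 6 of [5] give convergence for twice differentiable $f$, assuming that the interpolants have uniformly bounded Lipschitz constants and Hessians. This assumption is not verified there for the cubic spline used in the computations. Nor does it follow from the standard theory, as the native space of this spline requires $(n+3)/2$ square-integrable derivatives. Estimates for rougher functions (see [10,13]) concern well-distributed points, whereas here the points depend on $f$.

We show that the assumption cannot be dropped. Boundaries are known to reduce the accuracy of polyharmonic splines [11], and our construction uses a related sensitivity. Perturbations of size $h^{(d-3)/2}$, at points of spacing $h$ along the boundary of a $d$-dimensional face, can move the spline by order $h^{-2}$ away from that face. The weight which the algorithm gives to exploration also grows like $h^{-2}$, so the perturbations can offset it indefinitely. The function values are chosen by a resisting oracle [14]. The main difficulty is to control the shape of the spline at every step, without control over the points. We are not aware of an earlier example of this kind for the algorithm.

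The paper is organized as follows. Section 2 recalls the algorithm. Section 3 proves convergence with about $n/2$ derivatives (Theorem 1). Section 4 analyzes the response of the spline to a new datapoint. Section 5 constructs the counterexample (Theorem 2), and Sect. 6 concludes. A local regularity lemma is proved in the Appendix.

## 2 The algorithm

The **cubic spline** on a set $\{V_j\}$ is
$$p(x)=\sum_j w_j|x-V_j|^3+\text{affine},\qquad \sum_j w_j=0,\quad \sum_j w_jV_j=0.$$
It is uniquely determined by its values at the $V_j$ when these affinely span the space [17]. On a Delaunay simplex with circumcenter $z_i$ and circumradius $r_i$, the **uncertainty function** $e$ equals $e_i(x)=r_i^2-|x-z_i|^2$.

**Algorithm 1** *Take a target $y_0$, a parameter $r\in(1,\infty]$, and a finite set $S^0\subset L$ containing the vertices of $L$. For $k=0,1,\dots$:*

1. *If $f\le y_0$ at some point of $S^k$, stop. Otherwise, form the spline $p^k$ and the uncertainty $e^k$ on $S^k$.*
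2. *Set $K^k=\max\{0,\ \inf_{L\setminus S^k}(p^k-y_0)/e^k\}$, and take a global minimizer $x_k$ of $p^k-K^ke^k$ on $L$.*
3. *Adjust $x_k$ to $x_k'$ by Algorithm 3 of [5] with parameter $r$, where $r=\infty$ means no adjustment. Set $S^{k+1}=S^k\cup\{x_k'\}$.*

This is Algorithm 4 of [5] with exact minimization. The point $x_k$ minimizes $(p^k-y_0)/e^k$ if $p^k>y_0$ on $L$, and minimizes $p^k$ otherwise. In both cases, $p^k(x_k)-K^ke^k(x_k)\le y_0$.

### 2.1 Characterizing the iterates

Let $\Phi(x)$ be the smallest closed face of $L$ containing $x$. We use only the following property of step 3, with $c_0=(1-r^{-2})^{n/2}$:
$$x_k'\in\Phi(x_k),\qquad |x_k'-V|\ge c_0|x_k-V|\quad\forall\, V\in S^k\cap\Phi(x_k').\tag{2}$$
Indeed, by Definitions 5 and 6 of [5], the adjustment consists of at most $n$ moves, each into a smaller face. A move takes a point $P$ to a point $P'$ between $P$ and its orthogonal projection $P_R$ on an affine space containing $\Phi(x_k')$. It is made only if $|P-V|>r|P-P_R|$ for all datapoints $V$ in that space. Hence $|P'-V|\ge|P_R-V|\ge(1-r^{-2})^{1/2}|P-V|$.

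The next lemma is classical [15].

**Lemma 1** *For $x\in L$, $e(x)$ is the minimum of $\sum\beta_j|V_j-x|^2$ over all convex combinations $x=\sum\beta_jV_j$ of datapoints. Moreover, $e\ge e_i$ on $L$ for every $i$.*

*Proof* For any such combination,
$$\sum\beta_j|V_j-x|^2=\sum\beta_j|V_j-z_i|^2-|x-z_i|^2\ge e_i(x).$$
Equality holds for barycentric coordinates in a simplex $i$ containing $x$. □

Thus $e^k(x)\ge\operatorname{dist}(x,S^k)^2$, and on a face of $L$ the function $e^k$ depends only on the datapoints in that face. A first-order argument similar to the following one is used in [4].

**Lemma 2** *For every $V\in S^k\cap\Phi(x_k)$,*
$$p^k(x_k)-y_0+\nabla p^k(x_k)\cdot(V-x_k)\le K^k|V-x_k|^2.$$

*Proof* Let simplex $i$ contain $x_k$. Since $e^k\ge e_i$, the point $x_k$ also minimizes $p^k-K^ke_i$ on $L$. It is relatively interior to $\Phi(x_k)$, so
$$\nabla p^k(x_k)\cdot(V-x_k)=K^k\nabla e_i(x_k)\cdot(V-x_k)=K^k\big(e_i(V)-e^k(x_k)+|V-x_k|^2\big).$$
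Now use $e_i(V)\le0$ and $p^k(x_k)-K^ke^k(x_k)\le y_0$. □

In particular, $x_k'\notin S^k$. Otherwise, (2) would give $x_k=x_k'$, and Lemma 2 would give $f(x_k')\le y_0$.

### 2.2 Energy of the interpolant

Let $d\ge5$ be odd and $m=(d+3)/2$. On $\mathbb R^d$, define
$$\langle u,v\rangle=\int\nabla^mu\cdot\nabla^mv,\qquad \|v\|_U=\|\nabla^mv\|_{L^2(U)},\qquad \|v\|=\|v\|_{\mathbb R^d}.$$
Let $H$ be the completion of $C_c^\infty+\{\text{affine functions}\}$ in the norm $|v(0)|+|\nabla v(0)|+\|v\|$. For $v\in H$ and points $x,z$ in a ball $B$, the Sobolev and Morrey inequalities give
$$\|\nabla^2v\|_{L^{2d}}\le C\|v\|,\qquad |\nabla v(x)-\nabla v(z)|\le C|x-z|^{1/2}\|\nabla^2v\|_{L^{2d}(B)}.\tag{3}$$
Cubic splines belong to $H$. Since $\Delta^m|x|^3$ is a multiple of the Dirac mass, a spline is orthogonal to every $v\in H$ vanishing at its nodes. It therefore minimizes $\|\cdot\|$ among all interpolants [8,17].

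## 3 Convergence for sufficiently smooth functions

**Theorem 1** *Let $\nu=\max\{2,\lfloor n/2\rfloor\}$, and let $f$ be $C^\nu$ in a neighborhood of $L$. For any $S^0$, $y_0$ and $r$, the infimum of $f$ over the datapoints of Algorithm 1 is at most $\max\{f^*,y_0\}$.*

*Proof* Take $d=2\nu+1\ge n$, so that $m=\nu+2$. Extend $f$ to a function in $C_c^\nu(\mathbb R^d)$, and extend each $p^k$ by its formula. Suppose that $f\ge\max\{f^*,y_0\}+\gamma$ at all datapoints, with $\gamma>0$. Fix $\bar k$, and set $E=1+\|p^{\bar k}\|^2$. Constants in this proof do not depend on $\bar k$. By orthogonality,
$$\|p^k-p^j\|^2=\|p^k\|^2-\|p^j\|^2\qquad(j\le k).\tag{4}$$

The datapoints avoid a ball about a global minimizer $x^*$, so $e^k(x^*)\ge c$. By (3) and interpolation at the vertices, $|p^k(x^*)|\le CE^{1/2}$ for $k\le\bar k$. Hence $K^k\le CE^{1/2}$.

Let $V_k$ be a point of $S^k\cap\Phi(x_k')$ nearest to $x_k'$. Set $\delta_k=|x_k'-V_k|>0$ and
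$$R_k(v)=v(V_k)-v(x_k)-\nabla v(x_k)\cdot(V_k-x_k).$$
Lemma 2 and (2) give $\gamma\le R_k(p^k)+CE^{1/2}\delta_k^2$. Take $h=cE^{-1/4}$ with $c$ small. Then $R_k(p^k)\ge\gamma/2$ whenever $\delta_k\le h$. A packing argument in each face shows that at most $Ch^{-d}$ indices have $\delta_k>h$.

For $\delta\le h$, let $J=\{k<\bar k:\delta/2<\delta_k\le\delta\}$. The balls of radius $C\delta$ about the points $x_k'$, $k\in J$, have bounded overlap. Thus (3) gives
$$\|(R_k(v))_{k\in J}\|_{\ell^{2d}}\le C\delta^{3/2}\|v\|\qquad\forall\, v\in H.$$
We apply this by the chaining argument of [7]. Divide $[0,E)$ into $2^i$ equal intervals, and let $k(i)$ be the least index for which $\|p^{k(i)}\|^2$ lies in the same interval as $\|p^k\|^2$. Then $p^k=p^0+\sum_{i\ge1}(p^{k(i)}-p^{k(i-1)})$. At level $i$ there are at most $2^i$ different summands, each of norm at most $(2^{1-i}E)^{1/2}$ by (4). Therefore
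$$\tfrac\gamma2|J|^{1/(2d)}\le C(\delta^3E)^{1/2}\sum_{i\ge0}2^{i/(2d)-i/2},$$
so $|J|\le C(\delta^3E)^d$. Summing over $\delta=h,h/2,\dots$ yields $|S^{\bar k}|\le Ch^{-d}$. In particular, $h\to0$ as $\bar k\to\infty$.

Let $f_\delta$ be the mollification of $f$ at scale $\delta$, by a kernel whose moments of orders $1,\dots,\nu$ vanish. Then $|\nabla^mf_\delta|=o(\delta^{-2})$, and $|\nabla^i(f_\delta-f_{2\delta})|=o(\delta^{\nu-i})$ for $i\le m$. Let $\zeta_\delta$ equal 1 on $S^{\bar k}$, be supported within distance $\delta$ of it, and satisfy $|\nabla^i\zeta_\delta|\le C\delta^{-i}$. The function
$$f_h+\sum_{\delta=h/2,\,h/4,\dots}\zeta_\delta\,(f_\delta-f_{2\delta})$$
interpolates $f$ on $S^{\bar k}$. Its norm is at most
$$o(h^{-2})+\sum_\delta o(\delta^{-2})(\delta/h)^{d/2}=o(h^{-2}),$$
since $d\ge5$. Hence $E\le1+o(h^{-4})=1+o(E)$ while $E\to\infty$, a contradiction. □

## 4 Response of the spline to a new datapoint

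Let $F$ be a simplex of full dimension in $\mathbb R^d$, with $d\ge5$ odd. Let $\ell$ be the affine function equal to $-1$ at one vertex and to $0$ on the opposite facet. Let $F_1$ be the dilation of $F$ by a factor 2 about that vertex. Thus $F=\{x\in F_1:\ell\le0\}$, and $\ell\le1$ on $F_1$.

Choose coordinates $x=(y,t)$ such that a different facet of $F$ lies in $\Gamma=\{t=0\}$, with $F\subset\{t\le0\}$. The **depth** of a point is $-t$. A ball $B$ is **flat** if $F\cap B=\{t\le0\}\cap B$. A **node set** is a finite subset of $F$ containing its vertices.

Fix a smooth function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and write
$$\omega=t_+^m/m!,\qquad [v]_{x,s}=s^{-d/2}\|v\|_{B_s(x)}.$$
Unless otherwise stated, constants in this section depend only on the geometry.

### 4.1 Local estimates

**Definition 1** A set $X\subset F$ is **$h$-dense** in $U$ if each point of $F\cap U$ is within $c_*h$ of $X$. A function $v$ is **$X$-harmonic** in $U$ if it vanishes on $X\cap U$, and $\langle v,\varphi\rangle=0$ for all $\varphi\in W^{m,2}$ which have compact support in $U$ and vanish on $X$.

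The constant $c_*=c_*(d)\le1$ is chosen so that the following holds. Let $B=B_s(x)$ be flat, with $s\ge h$ and $t(x)\le s/2$. If $X$ is $h$-dense in $B$ and $v=0$ on $X\cap B$, then
$$\sum_{i\le m}s^{i-m}\|\nabla^iv\|_{L^2(B)}+s^{-3/2}\sup_B\,(|v|+s|\nabla v|)\le C\|v\|_B.\tag{5}$$
This follows from the Bramble–Hilbert lemma, because $B\cap F$ contains a ball of radius $s/4$, in which $X$ is a norming set for polynomials of degree less than $m$ (see [17]). The same proof applies to annuli $B_{2s}\setminus B_s$ centered on $\Gamma$.

We also use boundary regularity for the Dirichlet problem for $\Delta^m$ [1]. Let $w$ be $F$-harmonic in a flat ball $B_s(y)$ with $y\in\Gamma$. Then $w$ is smooth up to $\Gamma$ from the side $t>0$, its derivatives of order less than $m$ vanish on $\Gamma$, and
$$\sup_{B_{s/2}(y)\cap\{t>0\}}\big(|\nabla^mw|+s|\nabla^{m+1}w|\big)\le C[w]_{y,s}.\tag{6}$$
If $\varphi\in C_c^\infty(B_s(y))$ and $\varphi=O(|t|^{m-1})$, integration by parts then gives
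$$\langle\varphi,w\rangle=-\int_\Gamma\partial_t^{m-1}\varphi\;\partial_t^mw.\tag{7}$$

The discrete counterpart of (6), proved in the Appendix, is the following.

**Lemma 3** *There is $\theta\in(0,1)$ with the following property. Let $X$ be $h$-dense, and $v$ be $X$-harmonic, in a flat ball $B=B_S(x)$, and let $h\le s\le S$. Then:*

(a) *$\|v\|_{B_{S/2}(x)}\le CS^{-m}\|v\|_{L^2(B)}$.*

(b) *If $x\in\Gamma$, then $\|v\|_{B_{S/2}(x)\cap\{t\le s\}}\le C(s/S)^\theta\|v\|_B$.*

(c) *If $x\in\Gamma$ and $b\in\mathbb R$, then $[v-b\omega]_{x,s}\le C[v-b\omega]_{x,S}+C(h/s)^\theta[v]_{x,S}$. In particular, $[v]_{x,s}\le C[v]_{x,S}$.*

(d) *If $x\in F$ has depth $D$, then $[v]_{x,h}\le C(1+\min\{D,S\}/h)^{-3/2}[v]_{x,S}$.*

### 4.2 The limiting response

Let $X$ be a node set or $X=F$. The functions in $H$ which vanish on $X$ form a Hilbert space $H_X$. Let $I_XG$ be $G$ minus its orthogonal projection on $H_X$. For a node set, $I_XG$ is the spline interpolating $G$.

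Let $\lambda$ be a multiple of the value, or of a first partial derivative, at a point $z_\lambda$. If $g_\lambda^X\in H_X$ represents $\lambda$ on $H_X$, then
$$\lambda(I_XG)=\lambda(G)-\langle G,g_\lambda^X\rangle.\tag{8}$$

**Lemma 4** *The origin on $\Gamma$ and the unit of length can be chosen so that $F$ and $F_1$ both coincide with $\{t\le0\}$ in $B_{10}=B_{10}(0)$, and so that the following holds. There is $M\in H_F$, vanishing identically on no open subset of $F_1\setminus F$, such that*
$$\lambda(M)=b_\lambda:=\partial_t^mg_\lambda^F(0)\qquad\text{whenever }|z_\lambda|\ge1.$$

*Proof* For $z\notin F$ and $y$ relatively interior to $F\cap\Gamma$, let $b(z,y)=\partial_t^mg_z^F(y)$, where $g_z^F$ represents the value at $z$. By (3) and (6), $b$ is jointly continuous.

Take a smooth $\varphi=O(|t|^{m-1})$ supported in a flat ball centered on $\Gamma$. Changing $\varphi$ outside $F$ does not change $I_F\varphi$, so we may cut it off away from $z$. Then (7) and (8) give
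$$I_F\varphi(z)=\int_\Gamma b(z,y)\,\partial_t^{m-1}\varphi(y)\,dy.$$
The left side is polyharmonic outside $F$. Letting $\partial_t^{m-1}\varphi$ concentrate at $y$ shows that $b(\cdot,y)$ is polyharmonic, hence analytic, on the connected set $\mathbb R^d\setminus F$.

If $b$ vanished identically, then $I_F\varphi$ would vanish outside $F$. Its derivative $\partial_t^{m-1}$ could then jump across $\Gamma$, which is impossible in $W^{m,2}$. So we may place the origin at a point $y$ with $b(\cdot,y)\not\equiv0$, and rescale.

By (6), the map $\lambda\mapsto b_\lambda$ is bounded, in the norm of $H_F^*$, on the span of the functionals with $|z_\lambda|\ge1$. The Riesz theorem provides $M$. □

These coordinates are fixed from now on. For convex weights $\beta=(\beta_0,\beta_1,\beta_2)$, write $\Pi(\beta)=\sum_{i<j}\beta_i\beta_j$.

**Lemma 5** *There are $\sigma=\pm1$, points $v_1,v_2\in F_1\setminus F$ and $c_1>0$ such that $\Psi=\sigma M$ satisfies $\Psi(v_1)>0$ and*
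$$\beta_1\Psi(v_1)+\beta_2\Psi(v_2)-\Psi(\beta_0v_0+\beta_1v_1+\beta_2v_2)\ge c_1\Pi(\beta)$$
*for all $v_0\in F$ and all convex weights $\beta$.*

*Proof* Choose $\sigma$ so that $\Psi>0$ at points of $F_1$ with arbitrarily small $\ell>0$. By (3), $|\nabla\Psi|\le C\ell^{1/2}$ and $|\Psi|\le C\ell^{3/2}$ on $F_1\setminus F$. For small $s>0$, let $v_1$ maximize $\Psi/\ell^{5/4}$ on $F_1\cap\{0<\ell\le s\}$. The maximum $\mu_1$ satisfies $0<\mu_1\le Cs^{1/4}$. Put $s_1=\ell(v_1)$.

Consider the quotient $(\Psi-\mu_1\ell^{5/4})/(\ell-s_1)$ on $F_1\cap\{\ell>s_1\}$. Moving a point toward the center of dilation until $\ell=s_1$ shows that the quotient is at most $C\ell^{1/2}$. At a fixed point where $\Psi>0$, it stays bounded below by a positive number as $s\to0$. For small $s$ it therefore attains a maximum $\mu_2>0$, at a point $v_2$ with $s_2=\ell(v_2)>s_1$.

Set $\phi(a)=\mu_1a^{5/4}+\mu_2(a-s_1)_+$. Then $\Psi\le\phi(\ell_+)$ on $F_1$, with equality at $v_1$ and $v_2$. Since $\phi$ is increasing,
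$$\Psi(\beta_0v_0+\beta_1v_1+\beta_2v_2)\le\phi(\beta_1s_1+\beta_2s_2).$$
The claim follows because $\phi$ is strongly convex on $[0,1]$, $\phi(0)=0$, and $0<s_1<s_2$. □

Let $\Lambda$ consist of the functionals $(1+|z|)^{-2}v(z)$ and $(1+|z|)^{-2}\partial_iv(z)$, for $z\in\mathbb R^d$. Let $\lambda_0\in\Lambda$ be the weighted value at $v_1$, and write $g_0^X=g_{\lambda_0}^X$ and $b_0=b_{\lambda_0}\ne0$. By (3), $\Lambda$ is precompact in the dual of the space of functions vanishing at the vertices of $F$. Also $\|g_\lambda^X\|\le C$ and $\|g_\lambda^F\|\le C\operatorname{dist}(z_\lambda,F)^{1/2}$. Define
$$\eta(X)=\sup_{\lambda\in\Lambda}\|g_\lambda^X-g_\lambda^F\|.$$

For $X\subset X'$, the function $g_\lambda^{X'}$ is the projection of $g_\lambda^X$ on $H_{X'}$. Hence $\eta(X')\le\eta(X)$ and $\|g_\lambda^X-g_\lambda^{X'}\|\le\eta(X)$.

Moreover, $\eta(X)\to0$ as the fill distance of $X$ in $F$ tends to zero. Indeed, any weak limit of $g_\lambda^X$ lies in $H_F$ and represents $\lambda$ there, and $\|g_\lambda^X\|^2=\lambda(g_\lambda^X)\to\|g_\lambda^F\|^2$. Precompactness makes this convergence uniform in $\lambda$.

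Finally, let $\rho\le1/100$, $y\in\Gamma\cap B_\rho$ and $|z_\lambda|\ge1$. Then (6) gives
$$[g_\lambda^X-b_\lambda\omega]_{y,\rho}\le C\big(\rho+\rho^{-d/2}\eta(X)\big).\tag{9}$$

### 4.3 A perturbation whose effect persists

**Definition 2** A node set is **$\delta$-separated** if its points in $B_3\cap\Gamma$ are at mutual distance at least $\delta$, and so are its points in $B_3\setminus\Gamma$. When a point $x$ is added to $X$, its **Newton function** $N$ is the spline on $X\cup\{x\}$ with $N=0$ on $X$, $N(x)>0$ and $\|N\|=1$.

Suppose that $x\in B_1$ and that $X$ is $h$-dense in $B_8$. Since $N$ is orthogonal to $H_{X\cup\{x\}}$, cutting off near $x$ and using (5) gives
$$|\langle N,v\rangle|\le C\|v\|_{B_h(x)}\qquad\forall\, v\in H_X.\tag{10}$$

The next lemma replaces $N$ by a smooth bump. Far from $x$, the interpolant of this bump remains close to a fixed multiple of $M$, whatever nodes are added later.

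**Lemma 6** *Let $0<q\le1$, $0<\rho\le1/100$ and $R\ge8$, and let $h$ be small in terms of $\rho$ and $R$. Let $X$ be $h$-dense in $B_8$. Let $x\in(F\cap B_\rho)\setminus X$ have depth at most $h$ and projection $y$ on $\Gamma$, and assume that $X\cup\{x\}$ is $qh$-separated. Then there is $\psi\in C_c^\infty(B_{3Rh}(y))$, vanishing on $X$, with $|\nabla^i\psi|\le C(i,q,R)h^{3/2-i}$ for all $i$, such that*
$$\Big|\lambda(I_{X'}\psi)-\frac{\lambda_0(N)}{b_0}\lambda(M)\Big|\le Ch^{d/2}\big(R^{-\theta}+\rho+\rho^{-d/2}\eta(X)\big)\tag{11}$$
*for all node sets $X'\supset X\cup\{x\}$ and all $\lambda\in\Lambda$ with $|z_\lambda|\ge1$. The constant in (11) does not depend on $q$, $\rho$ or $R$.*

*Proof* We first prove (11) with $N$ in place of $\psi$. We have $I_{X'}N=N$, so the left side is $|\langle N,v\rangle|$ with $v=g_\lambda^X-(b_\lambda/b_0)g_0^X$. By (10) and Lemma 3(c), this is at most $Ch^{d/2}[v]_{y,\rho}$, and (9) applies.

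Next, we show that
$$\|N\|_{\mathbb R^d\setminus B_s(y)}\le C(h/s)^{d/2}\qquad(2h\le s\le1).\tag{12}$$
Call the left side $a$. Let $v\in H_X$ represent the functional $\varphi\mapsto\int_{\mathbb R^d\setminus B_s(y)}\nabla^mN\cdot\nabla^m\varphi$. Then $\|v\|\le a$, and $v$ is $X$-harmonic in $B_s(y)$. By (10) and Lemma 3(c), $a^2=\langle N,v\rangle\le C(h/s)^{d/2}a$.

We now truncate $N$. Let $\zeta_s=\chi(|\cdot-y|/s)$, and choose $\bar s=2^jRh\in(1/32,1/16]$. On $F$,
$$N-\zeta_{Rh}N=\sum_{s=Rh,\,2Rh,\dots,\,\bar s/2}N_s+N_\infty,$$
where $N_s=(\zeta_{2s}-\zeta_s)\chi(t/h)N$ and $N_\infty=(1-\zeta_{\bar s})N$.

Apply (5) on balls of radius $4h$ covering the support of $N_s$. With (12), this gives $\|N_s\|\le C(h/s)^{d/2}$. That support lies in $B_{4s}(y)\cap\{t\le2h\}$. Thus (8) and Lemma 3(b,c) give
$$|\lambda(I_{X'}N_s)|=|\langle N_s,g_\lambda^{X'}\rangle|\le C(h/s)^{d/2}(h/s)^\theta s^{d/2}.$$
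These terms sum to at most $Ch^{d/2}R^{-\theta}$. Further, $N_\infty\in H_X$, and $\|N_\infty\|\le Ch^{d/2}$ by (12) and the annular form of (5). Hence
$$|\lambda(I_{X'}N_\infty)|=|\langle N_\infty,g_\lambda^X-g_\lambda^{X'}\rangle|\le Ch^{d/2}\eta(X).$$
So (11) holds with $\psi^0=\zeta_{Rh}N$ in place of $\psi$.

It now suffices to find $\psi$ with the stated support, zeros and derivative bounds, such that $\|\psi-\psi^0\|\le R^{-d}$. Indeed, Lemma 3(c) then gives $|\langle\psi-\psi^0,g_\lambda^{X'}\rangle|\le CR^{-d}(Rh)^{d/2}$.

Rescale to $h=1$ and $y=0$, dividing functions by $h^{3/2}$; this preserves $\|\cdot\|$. The nodes in $B_{5R}$ form clusters, each a single point or a pair at distance less than $q/4$. Different clusters are at least $q/4$ apart. For $\varphi\in C_c^1(B_{4R})$, take on each cluster the affine interpolant of $\varphi$ of least slope, multiply it by a bump isolating that cluster, and sum. The result $Q\varphi$ equals $\varphi$ at all nodes, is supported within distance 1 of $\operatorname{supp}\varphi$, and satisfies $\|Q\varphi\|_{C^i}\le C(i,q)\|\varphi\|_{C^1}$. Therefore
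$$|\langle N,\varphi\rangle|=|\langle N,Q\varphi\rangle|\le C(q,R)\|\varphi\|_{C^1}\le C(q,R)\|\varphi\|_{W^{m-1/4,2}}.$$
By (5) and interior elliptic regularity, $\psi^0$ is bounded in $W^{m+1/4,2}$ in terms of $q$ and $R$. A mollification $\psi^1$, at a scale depending only on $q$ and $R$, is thus as close to $\psi^0$ as needed in $W^{m,2}$, and hence in $C^1$. Take $\psi=\psi^1-Q(\psi^1-\psi^0)$. □

### 4.4 Counting the useful datapoints

Lemma 6 is of use only when $|\lambda_0(N)|$ is of order $h^{d/2}$. We show that a sufficiently large refinement must contain many such points.

**Lemma 7** *Given $q_0\in(0,1]$, there are $\kappa\in(0,1/2)$, $T\ge1$ and $c_2>0$ for which the following holds, provided that $\rho$ is small and that $h$ and $\eta(X)$ are small in terms of $\rho$. Let $X\subset X'$ be node sets. Assume that $X$ is $h$-dense in $B_8$ and $q_0h$-separated, and that $X'$ is $\kappa h$-dense in $B_8$ and $q_0\kappa h$-separated. Add the points of $X'\setminus X$ in any order, with Newton functions $N_j$. Then at least $c_2(\rho/h)^{d-1}$ of these points are **useful**, meaning that they lie in $B_\rho$, have depth at most $Th$, and satisfy $|\lambda_0(N_j)|\ge c_2h^{d/2}$.*

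*Proof* Constants here may depend on $q_0$, but depend on $\rho$ only where indicated. At most $C(\rho/h)^{d-1}$ points of $X\cap B_\rho$ have depth at most $2h$. Remove discs of radius $ch$ about their projections, with $c$ small, and mollify. This gives $\varphi_0\in C_c^\infty(\Gamma\cap B_{\rho/4})$ which vanishes at these projections, with $|\nabla^i\varphi_0|\le Ch^{-i}$ and $\int\varphi_0\ge c\rho^{d-1}$.

Set $\varphi=\varphi_0(y)\,t^{m-1}\chi(|t|/h)\in H_X$. Since $|\nabla^m\varphi|\le C/h$, covering its support by balls of radius $3h$ gives
$$\|\varphi\|^2\le C\rho^{d-1}/h,\qquad|\langle\varphi,v\rangle|\le C\rho^{d-1}\sup_{y\in\Gamma\cap B_{\rho/4}}[v]_{y,3h}.\tag{13}$$
By (7), $|\langle\varphi,b_0\omega\rangle|\ge c\rho^{d-1}$. By (9) and Lemma 3(c), applied with density $\kappa h$,
$$[g_0^{X'}-b_0\omega]_{y,3h}\le C\big(\rho+\rho^{-d/2}\eta(X)+\kappa^\theta\big).$$
Fix $\kappa$ small. The $N_j$ form an orthonormal basis of $H_X\ominus H_{X'}$, so
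$$\Big|\sum_j\langle\varphi,N_j\rangle\lambda_0(N_j)\Big|=|\lambda_0(I_{X'}\varphi)|=|\langle\varphi,g_0^{X'}\rangle|\ge c\rho^{d-1}.\tag{14}$$

Suppose that the $j$th point lies outside $B_\rho$. Then $N_j$ is harmonic in $B_\rho$, in the sense of Definition 1, for the preceding node set. By (13) and Lemma 3(a,c), $|\langle\varphi,N_j\rangle|\le C(\rho)\|N_j\|_{L^2(B_\rho)}$. Also, for every $\lambda\in\Lambda$,
$$\sum_j\lambda(N_j)^2=\|g_\lambda^X-g_\lambda^{X'}\|^2\le\eta(X)^2.$$
Integrating this over the value functionals in $B_\rho$ and using Cauchy–Schwarz, such points contribute at most $C(\rho)\eta(X)^2$ to (14). For the points in $B_\rho$, Bessel's inequality and (13) therefore give
$$\sum\lambda_0(N_j)^2\ge c\rho^{d-1}h.\tag{15}$$

At most $C(\rho/h)^{d-1}$ of these points have depth in $[ih,(i+1)h]$. For each of them, (10) and Lemma 3(d) give $\lambda_0(N_j)^2\le Ch^d(1+i)^{-3}$. The points which are not useful thus contribute at most $C(T^{-2}+Tc_2^2)\rho^{d-1}h$ to (15), while each useful point contributes at most $Ch^d$. Take $T$ large and then $c_2$ small. □

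## 5 Trapping the algorithm

Let $n\ge6$, and let $d$ be the largest odd integer less than $n$. Then $m-3=\lfloor n/2\rfloor-2\ge1$. Take $y_0=0$ and $q_0=c_0c_*/2$, and obtain $\kappa,T,c_2$ from Lemma 7.

The remaining parameters are chosen in this order: first $\rho$ and $R$, then $\alpha\le1$, then $h_0$. Constants $C$ now depend on $n$ and $r$. Constants $C'$ may also depend on $\rho$ and $R$. Neither depends on $\alpha$, $h_0$ or the step.

### 5.1 The feasible domain

Write points of $\mathbb R^n$ as $x=(\bar x,\hat x)\in\mathbb R^d\times\mathbb R^{n-d}$. Let $L$ be the simplex spanned by $F\times\{0\}$ and the points
$$P_i=(v_i,\alpha\,\mathbf e_i),\qquad1\le i\le n-d,$$
where the $v_i$ come from Lemma 5 and the $\mathbf e_i$ are coordinate vectors. We identify $F$ with the face $F\times\{0\}$. Then $\bar x\in F_1$ and $|\hat x|\le\alpha$ on $L$, and $\operatorname{diam}L\le D_L:=\operatorname{diam}F_1+2$.

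Let $Y$ be a random vector in $\mathbb R^d$ with density proportional to $(1+|Y|^2)^{-d-3/2}$. It has mean zero and finite fourth moment, and
$$\mathbb E|\bar x+sY|^3=(|\bar x|^2+s^2)^{3/2}.$$
For $s=1$, this is the stereographic image of the fact that $\int_{S^d}|\xi-\xi'|^3d\xi'$ does not depend on $\xi\in S^d$ (compare [12]). The constant is fixed by letting $|\bar x|\to\infty$, and other values of $s$ follow by scaling.

Consequently, if $u$ is a spline in $\mathbb R^d$, then
$$U(x)=\mathbb E\,u(\bar x+|\hat x|Y)\tag{16}$$
is a spline in $\mathbb R^n$ with the same nodes. Suppose that $S^k=X^k\cup\{P_i\}$ with $X^k\subset F$, and that $1+u$ is the spline interpolating the data on $X^k$. A linear function of $\hat x$ can fit any values at the $P_i$. By uniqueness, $p^k-U$ is therefore affine, and $p^k=1+u$ on $F$.

### 5.2 The function values

Define
$$h_l=\kappa^lh_0,\qquad\bar K_l=\frac{2}{(c_*h_l)^2},\qquad A_0=0,\qquad A_l=\frac{2D_L^2}{c_1}\bar K_{l+1}\quad(l\ge1),$$
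and $Z=c_1A_1+D_L^2\bar K_1$. The following oracle is defined as long as the iterates stay in $F$. Lemma 9 will show that they always do.

**Algorithm 2** *Let $S^0$ be the vertex set of $L$. Return 1 at the vertices of $F$, and $1+Z$ at the $P_i$. Set $G=0$. At step $k$:*

1. *Let $u^k=I_{X^k}G$ and $\hat K^k=\max\{0,\ \inf_{F\setminus X^k}(1+u^k)/e^k\}$. Let $k_l$ be the first step with $\hat K^k\ge\bar K_l$. The steps $k_l\le k<k_{l+1}$ form **stage** $l$, and the steps $k<k_0$ are **preliminary**.*
2. *Suppose that $x_k'$ is among the first $n_l=\lceil c_2(\rho/h_l)^{d-1}\rceil$ points of stage $l$ which are useful for $h=h_l$. Let $N_k$ be its Newton function, and take $\psi_k$ from Lemma 6 with $h=Th_l$ and $q=q_0\kappa/T$. Add $a_k\psi_k$ to $G$, where*
$$a_k=-\frac{\sigma b_0\,(A_{l+1}-A_l)}{n_l\,\lambda_0(N_k)}.$$
3. *Return $1+G(x_k')$.*

Since $\psi_k$ vanishes on $X^k$, no earlier answer is changed. In stage $l$, we have $K^k\le\hat K^k<\bar K_{l+1}$ and
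$$|a_k|h_l^{d/2}\le C(A_{l+1}-A_l)/n_l,\qquad|a_k|\le C'A_{l+1}h_l^{d/2-1}.\tag{17}$$

**Lemma 8** *Let $h_0$ be small. As long as the iterates lie in $F$, the following hold:*

(i) *$X^{k_l}$ is $h_l$-dense in $B_{\varrho_l}$, where $\varrho_l=9-\sum_{i<l}h_i^{5/9}\ge8$.*

(ii) *$X^k$ is $q_0h_l$-separated for $k\le k_l$.*

(iii) *The sum $G_l$ of the terms added so far in stage $l$ is supported in $B_1\cap\{|t|\le C'h_l\}$, and $|\nabla^iG_l|\le C'_ih_l^{m-3-i}$ for all $i$. Also $|G|\le1/2$.*

(iv) *Every completed stage $l$ contains at least $n_l$ useful points.*

*Proof* We use induction along the run. Claim (iii) follows from (17) and Lemma 6, since (ii) gives the supports bounded overlap.

Let $k_l\le k\le k_{l+1}$, $h=h_l$ and $s=h^{5/9}$. We show that
$$|u^k|+h|\nabla u^k|\le1/2\quad\text{on }F\cap B_{\varrho_{l+1}}.\tag{18}$$
Take $z$ in this set, $B=B_s(z)\subset B_{\varrho_l}$, and $v=G-u^k\in H_{X^k}$. Summing (iii) over the stages gives
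$$\|v\|\le\|G\|\le C'h^{-5/2},\qquad\|G\|_B\le C'h^{-5/2}s^{(d-1)/2}.$$
Let $w$ be the projection of $v$ on the functions in $W_0^{m,2}(B)$ which vanish on $X^k$. It is also the projection of $G$, so $\|w\|\le\|G\|_B$. The function $v-w$ is $X^k$-harmonic in $B$. Since $d\ge5$, Lemma 3(d) gives
$$\|v\|_{B_h(z)}\le C'h^{-5/2}\big(s^{(d-1)/2}+(h/s)^{d/2}\big)\le C'h^{-3/2+1/9}.$$
By (5), $|v(z)|+h|\nabla v(z)|\le C'h^{1/9}$. Also $|G|+h|\nabla G|\le C'h_0$ by (iii). This proves (18).

At $k=k_{l+1}$, Lemma 1 and (18) give
$$\operatorname{dist}(z,X^k)^2\le e^k(z)\le\frac{1+u^k(z)}{\bar K_{l+1}}\le(c_*h_{l+1})^2,$$
which is (i) for $l+1$. At $k=k_0$ we have $u^k=0$, and the same argument shows that $X^{k_0}$ is $h_0$-dense in all of $F$. Hence $\eta_0:=\eta(X^{k_0})$ tends to zero with $h_0$, uniformly over all runs.

For (ii), suppose that in stage $l$ a point $x_k'\in B_3$ is closer than $q_0h_{l+1}$ to some $V\in X^k\cap\Phi(x_k')$. By (2), $|x_k-V|<c_*h_{l+1}/2$. The right side in Lemma 2 is then less than $1/2$, while the left side is at least $1/2$ by (18). This is a contradiction. Preliminary steps are treated in the same way, with $u^k=0$ and $K^k<\bar K_0$.

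Claim (iv) now follows from Lemma 7. □

### 5.3 Nonconvergence of Algorithm 1

**Lemma 9** *The parameters $\rho$, $R$, $\alpha$ and $h_0$ can be chosen so that, at every step, all minimizers in step 2 of Algorithm 1 lie in $F$.*

*Proof* Assume this for all earlier steps. By (2), the earlier points $x_j'$ also lie in $F$, so Lemma 8 applies. Let $k$ be in stage $l$. Let $A$ be the sum of the increments $(A_{i+1}-A_i)/n_i$ over all terms added to $G$ so far. By Lemma 8(iv), $A_l\le A\le A_{l+1}$. Set $\varepsilon=R^{-\theta}+\rho+\rho^{-d/2}\eta_0$.

For $|z|\ge1$, summing (11) and using (17) gives
$$|\nabla u^k(z)+A\nabla\Psi(z)|\le C\varepsilon A_{l+1}(1+|z|)^2.\tag{19}$$

For $|z|<1$, let $\lambda\in\Lambda$ be a weighted derivative at $z$, and put $g=g_\lambda^{X^k}$. Then $\|g\|\le C\operatorname{dist}(z,F)^{1/2}+\eta_0$. Consider the bumps $\psi_j$ of a stage $i\le l$, with centers $y_j$. They satisfy $\|\psi_j\|\le C'$, and at most $C'(s/h_i)^{d-1}$ of the centers lie in any ball of radius $s\ge h_i$. If $|z-y_j|>6RTh_i$, then (8) and Lemma 3(c) give
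$$|\lambda(I_{X^k}\psi_j)|\le C'\|g\|\,(h_i/|z-y_j|)^{d/2}.$$
These bounds sum to at most $C'\|g\|h_i^{1-d/2}$. There are at most $C'$ other bumps, each with $|\lambda(I_{X^k}\psi_j)|\le C\|\psi_j\|\le C'$. Multiplying by (17) and summing over $i\le l$ gives
$$|\nabla u^k(z)|\le C'A_{l+1}\big(\operatorname{dist}(z,F)^{1/2}+\eta_0+h_0\big).\tag{20}$$

The gradient of $\Psi$ is $\frac12$-Hölder and vanishes on $F$. Moreover, $\operatorname{dist}(z,F)\le|z-\bar x|$ for $|z|<1$ and $\bar x\in F_1$, because $F_1\setminus F$ misses $B_{10}$. Hence (19) and (20) imply, for all $z\in\mathbb R^d$ and $\bar x\in F_1$,
$$|\nabla u^k(z)+A\nabla\Psi(\bar x)|\le A_{l+1}(1+|z|)^2\big(C\varepsilon+C'(|z-\bar x|^{1/2}+\eta_0+h_0)\big).$$
Let $U$ be the extension (16) of $u^k$. Differentiate (16) in $\bar x$ and in $|\hat x|$, using $\mathbb EY=0$. It follows that $U(x)+A\Psi(\bar x)$ is Lipschitz on $L$, with constant
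$$\mathcal L\le A_{l+1}\big(C\varepsilon+C'(\alpha^{1/2}+\eta_0+h_0)\big).$$
Choose $\rho$ and $R$, then $\alpha$, then $h_0$, so that $2D_L\mathcal L\le\frac12c_1\kappa^2A_{l+1}$.

Write $x\in L$ as $\beta_0P_0+\beta_1P_1+\beta_2P_2$ with $P_0\in F$, omitting the last term if $n-d=1$. We have $\sum\beta_i|x-P_i|\le2D_L\Pi(\beta)$, and $p^k-U$ is affine. Lemma 5 therefore gives
$$p^k(x)\ge\beta_0p^k(P_0)+(1-\beta_0)(1+Z)+c_1\big(A-\tfrac12\kappa^2A_{l+1}\big)\Pi(\beta).$$
Combining an optimal representation of $P_0$ in Lemma 1 with the points $P_1,P_2$ gives
$$e^k(x)\le\beta_0e^k(P_0)+D_L^2\Pi(\beta).$$
These two inequalities imply
$$p^k(x)-\hat K^ke^k(x)\ge\beta_0\big(p^k(P_0)-\hat K^ke^k(P_0)\big)+(1-\beta_0).\tag{21}$$
For $l\ge1$, this is because $\kappa^2A_{l+1}=A_l\le A$ and $\frac12c_1A_l=D_L^2\bar K_{l+1}>D_L^2\hat K^k$. For $l=0$, it follows from $\Pi(\beta)\le1-\beta_0$ and the choice of $Z$. The same is true at preliminary steps, where $U=0$.

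Let $\mu=\min_F(p^k-\hat K^ke^k)\le0$. By (21), $p^k-\hat K^ke^k>\mu$ on $L\setminus F$. If $\hat K^k>0$, then $\mu=0$, and hence $K^k=\hat K^k$. If $\hat K^k=0$, then $K^k=0$ as well. In either case, all minimizers lie in $F$. □

**Theorem 2** *Let $n\ge6$ and $r\in(1,\infty]$. There is an $n$-simplex $L$, with a proper face $F$, for which the following holds. For every deterministic rule for choosing among minimizers, and every number $f^*<1/2$, there is a function $f$ such that:*

- *$f$ is $C^\tau$ in a neighborhood of $L$ for all $\tau<\lfloor n/2\rfloor-2$, and $\min_Lf=f^*$;*
- *Algorithm 1, started from the vertices of $L$ with $y_0=0$, never stops, and all $x_k$ and $x_k'$ lie in $F$;*
- *$f\ge1/2$ at every datapoint.*

*In particular, for $n\ge10$, the algorithm fails for a $C^2$ function with the exact target $y_0=f^*$.*

*Proof* Run Algorithm 1 against Algorithm 2. By Lemmas 8 and 9, the run is infinite and stays in $F$. By Lemma 8(iii), $\|G_l\|_{C^\tau}\le C'h_l^{m-3-\tau}$. Thus $G=\sum_lG_l$ is $C^\tau$ for every $\tau<m-3$, and $|G|\le1/2$.

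The weight $\beta_0$ is an affine function of $x$. The function
$$f_1(x)=1+\beta_0(x)\,G(\bar x)+\big(1-\beta_0(x)\big)Z$$
is at least $1/2$ on $L$, and agrees with all answers of the oracle. Let $\zeta$ be a smooth bump supported in the interior of $L$, with $0\le\zeta\le1$ and maximum 1. Then $f=(1-\zeta)f_1+\zeta f^*$ has minimum $f^*$ on $L$ and equals $f_1$ on $\partial L$. It therefore produces the same run. □

*Remark 1* The choices $f^*=0$, $0<f^*<1/2$ and $f^*<0$ cover an exact target, a strict lower bound and an overestimate, respectively.

*Remark 2* Theorem 2 is consistent with Theorems 5 and 6 of [5], because the interpolants along this run are not uniformly Lipschitz. If they were, $K^k$ would be bounded, since $e^k$ is bounded below at a fixed interior point. Lemma 2 and (2) would then keep the points added in each face a fixed distance apart, which is impossible in an infinite run.

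## 6 Conclusions

For the target-value algorithm of [5], with cubic splines and exact minimization of the search function, two results were obtained:

- Theorem 1 showed that $\max\{2,\lfloor n/2\rfloor\}$ continuous derivatives suffice for convergence on every polytope, with no hypothesis on the interpolants.
- Theorem 2 showed that, for $n\ge6$, fewer than $\lfloor n/2\rfloor-2$ derivatives do not suffice, whatever the projection parameter.

An unconditional guarantee for $C^2$ functions thus holds for $n\le5$ and is false for $n\ge10$. The dimensions $6\le n\le9$ remain open. The simplex in Theorem 2 is thin and depends on $r$, and we do not know whether the same failure occurs on a box. Nothing is claimed here about the variant of the algorithm with constant $K$.

## Appendix: Proof of Lemma 3

Part (b) uses the hole-filling technique of [18]. Part (c) follows the large-scale regularity scheme of homogenization theory [2,3]. Balls are centered at $x$ unless otherwise stated.

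**(a)** Take $S=1$ and a cutoff $\zeta$ equal to 1 on $B_{1/2}$, and set $J_i=\|\zeta^i\nabla^iv\|_{L^2}$. The function $\zeta^{2m}v$ vanishes on $X$, and testing with it gives $J_m\le C\sum_{i<m}J_i$. Integration by parts gives $J_i^2\le CJ_{i-1}(J_i+J_{i+1})$ for $0<i<m$. Young's inequality then yields $J_m\le CJ_0$.

**(b)** Take $S=1$ and $\|v\|_B=1$. Let $\zeta$ equal 1 on $B_{1/2}$ and be supported in $B_{3/4}$. Set $\mathcal E(s)=\|\zeta v\|^2_{\{t\le s\}}$, which is bounded by (5).

For $h\le s\le1/20$, put $\varphi=\chi(t/s)\zeta v$. Cover $B_{3/4}\cap\{t\le2s\}$, with bounded overlap, by balls of radius $4s$ centered in this set. By (5), on this set,
$$\|\nabla^iv\|_{L^2}\le Cs^{m-i},\qquad\|\nabla^i\varphi\|_{L^2}\le Cs^{m-i}\mathcal E(6s)^{1/2}.$$
We have $\langle v,\zeta\varphi\rangle=0$. Each term of $\langle\zeta v,\varphi\rangle-\langle v,\zeta\varphi\rangle$ contains a derivative of $v$ or of $\varphi$ of order less than $m$. Hence $|\langle\zeta v,\varphi\rangle|\le Cs$. Splitting this integral at $t=s$ gives
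$$\mathcal E(s)\le Cs+C\big(\mathcal E(6s)-\mathcal E(s)\big)^{1/2}\mathcal E(6s)^{1/2}.$$
By Young's inequality, $\mathcal E(s)\le\vartheta\,\mathcal E(6s)+Cs$ for some $\vartheta<1$. Iteration gives $\mathcal E(s)\le Cs^{2\theta}$.

**(c)** Let $16h\le s\le S$. By (5) and (b),
$$\|\chi(t/h)v\|_{B_{s/4}}\le C(h/s)^\theta\|v\|_{B_s}.$$
Subtract from $(1-\chi(t/h))v$ its projection on $W_0^{m,2}(B_{s/4}\cap\{t>0\})$, and call the result $w$. Then $w$ is $F$-harmonic in $B_{s/4}$. Since $v$ is orthogonal to that space, $[v-w]_{x,s/4}\le C(h/s)^\theta[v]_{x,s}$.

Define $\mathcal D(s)=\min_a[v-a\omega]_{x,s}$. On $\Gamma$, the tensor $\nabla^mw$ is a multiple of $\nabla^m\omega$. Applying (6) to $w-a\omega$ therefore gives, for $\vartheta\le1/8$,
$$\mathcal D(\vartheta s)\le C\vartheta\,\mathcal D(s)+C(\vartheta)(h/s)^\theta[v]_{x,s}.$$
Fix $\vartheta$ with $C\vartheta\le1/2$, and set $s_i=\vartheta^iS$. The minimizing coefficients $a_i$ at the radii $s_i$ satisfy $|a_{i+1}-a_i|\le C\mathcal D(s_i)$ and $|a_0-b|\le C[v-b\omega]_{x,S}$. Summing the recursion, for $s_j\ge16h$,
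$$[v-b\omega]_{x,s_j}\le C[v-b\omega]_{x,S}+C(h/s_j)^\theta\max_{i\le j}[v]_{x,s_i}.$$
Take first $b=0$ and $s_j\ge C_1h$, with $C_1$ large. The maximum can then be absorbed, and is at most $C[v]_{x,S}$. Substituting this bound proves (c) at these radii. Any other $s\ge h$ is within a bounded factor of a larger radius which is either one of these or $S$.

**(d)** Put $s=\max\{h,\min\{D,S\}\}$. We have $[v]_{x,s}\le C[v]_{x,S}$. This is immediate if $s\ge S/8$. Otherwise it follows from (c) at the projection $y$ of $x$ on $\Gamma$, since
$$B_s(x)\subset B_{2s}(y)\subset B_{S/2}(y)\subset B.$$
This proves (d) when $s\le4h$. If $s>4h$, then $B_s\subset F$. Part (a), followed by (5) on balls of radius $h$, gives
$$\|v\|_{B_h}\le Cs^{-m}\|v\|_{L^2(B_{s/2})}\le C(h/s)^m\|v\|_{B_s}.$$
Since $m-d/2=3/2$, the claim follows. □

## References

1. Agmon, S., Douglis, A., Nirenberg, L.: Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. Commun. Pure Appl. Math. **12**, 623–727 (1959)
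2. Armstrong, S.N., Smart, C.K.: Quantitative stochastic homogenization of convex integral functionals. Ann. Sci. Éc. Norm. Supér. **49**, 423–481 (2016)
3. Avellaneda, M., Lin, F.-H.: Compactness methods in the theory of homogenization. Commun. Pure Appl. Math. **40**, 803–847 (1987)
4. Beyhaghi, P., Bewley, T.: Implementation of Cartesian grids to accelerate Delaunay-based derivative-free optimization. J. Glob. Optim. **69**, 927–949 (2017)
5. Beyhaghi, P., Cavaglieri, D., Bewley, T.: Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints. J. Glob. Optim. **66**, 331–382 (2016)
6. Bull, A.D.: Convergence rates of efficient global optimization algorithms. J. Mach. Learn. Res. **12**, 2879–2904 (2011)
7. Christ, M., Kiselev, A.: Maximal functions associated to filtrations. J. Funct. Anal. **179**, 409–425 (2001)
8. Duchon, J.: Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In: Constructive Theory of Functions of Several Variables, pp. 85–100. Springer, Berlin (1977)
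9. Gutmann, H.-M.: A radial basis function method for global optimization. J. Glob. Optim. **19**, 201–227 (2001)
10. Hangelbroek, T., Rieger, C., Wright, G.B.: Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564 (2026)
11. Johnson, M.J.: A bound on the approximation order of surface splines. Constr. Approx. **14**, 429–438 (1998)
12. Lieb, E.H.: Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. Ann. Math. **118**, 349–374 (1983)
13. Narcowich, F.J., Ward, J.D., Wendland, H.: Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. Constr. Approx. **24**, 175–186 (2006)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Rajan, V.T.: Optimality of the Delaunay triangulation in $\mathbb R^d$. Discrete Comput. Geom. **12**, 189–202 (1994)
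16. Vazquez, E., Bect, J.: Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. J. Stat. Plan. Inference **140**, 3088–3095 (2010)
17. Wendland, H.: Scattered Data Approximation. Cambridge University Press, Cambridge (2005)
18. Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscr. Math. **5**, 299–308 (1971)
19. Yarotsky, D.: Examples of inconsistency in optimization by expected improvement. J. Glob. Optim. **56**, 1773–1790 (2013)
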